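# Matching the best incomplete factorization on a prescribed pattern of small depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider symmetric positive definite systems of order $n$ whose matrix is accessible through products with vectors. Assume that a prescribed triangular pattern, with $k$ entries per row and depth $L$, supports some *unknown* incomplete Cholesky factor with condition number at most $K$. We give a randomized algorithm that constructs an algebraic multilevel preconditioner with condition number at most $(1+\varepsilon)K$. In exact arithmetic, its cost exceeds that of one product, plus $n$, by a factor $(2L)^{\mathcal O(\log 2K)}$ times a polynomial in $k$, $1/\varepsilon$ and the logarithms of $n$ and of the condition number of the matrix. The cost is thus nearly linear when $K$ is bounded and $k$ and $L$ are polylogarithmic. If $K$ and $k$ are bounded and the levels shrink geometrically, one application of the preconditioner costs $\mathcal O(n)$. No mesh, sign condition, near-null vector or hierarchical basis is required. We also compute explicit sparse inverses that come within a factor $1+\varepsilon$ of the best factorized approximate inverse on the pattern, with an overhead polynomial in both $K$ and $L$. In both results, the row-sum criterion is replaced by a convex fitting problem that is solved with test vectors.

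**keywords:** iterative methods for linear systems, preconditioning, algebraic multilevel methods, incomplete factorization, approximate inverses.

**AMS classification:** 65F10, 65F08, 65N55, 68W20.

## 1 Introduction

Algebraic multilevel methods for a symmetric positive definite (SPD) system

$$A\mathbf u=\mathbf b \tag{1.1}$$

of order $n$ separate the unknowns into fine and coarse ones, and use preconditioners of the form

$$B=\begin{pmatrix}P&\\ A_{21}&S\end{pmatrix}\begin{pmatrix}I&P^{-1}A_{12}\\ &I\end{pmatrix}. \tag{1.2}$$

Here $P$ approximates $A_{11}$ and $S$ approximates the Schur complement $A_{22}-A_{21}A_{11}^{-1}A_{12}$. Systems with $S$ are treated recursively.

Notay [12] showed that it is not enough to approximate these two blocks well. In the nodal basis, $P^{-1}$ must also be almost exact on the vectors that $A_{12}$ produces from smooth ones. Otherwise the condition number can grow like $h^{-4}$, even for the five point Laplacian. For M-matrices, he obtained the required exactness from a row-sum criterion. The other classical remedy is a hierarchical basis [3, 18]. In both cases, the method is told beforehand what the smooth vectors look like.

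We ask whether this information is needed. Suppose that a good factorization exists, and that only its pattern is known. More precisely, suppose that

$$U^tU\le A\le K\,U^tU \tag{1.3}$$

for some unknown upper triangular $U$ with a prescribed pattern, where $X\le Y$ means that $Y-X$ is nonnegative definite. Can one obtain an equally good preconditioner from $A$, at about the cost of using $U$? There are two obstacles. The second inequality in (1.3) is not convex in $U$. Moreover, smooth vectors are found by solving systems with $A$, which is the task one started from.

Adaptive and bootstrap multigrid methods [5, 6] address the second obstacle by improving test vectors and solver in alternation. We know of no bound on their set-up cost under an assumption such as (1.3). The factors of [9, 14] are optimal on their pattern, but for a Frobenius norm or Kullback–Leibler criterion instead of the spectral condition number. The recovery of Cholesky factors from products in [15] uses the exponential decay that holds for elliptic operators. The nearly linear elimination methods of [10, 11] need (block) diagonal dominance.

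The closest work is that of Jambulapati et al. [8]. They approximate a matrix, within a factor $1+\varepsilon$ of the optimum, by a nonnegative combination of finitely many given matrices. Their general theorem assumes a fast solver for all such combinations and their shifts, as is available for diagonal matrices and graph Laplacians. Under (1.3) there is no such finite family and no such solver, and $A+\sigma I$ need not inherit the assumption.

The purpose of this paper is to answer the question affirmatively for patterns of small depth. The depth $L$ is the number of parallel steps in a triangular solve with $U$. It is small for multicolor and multilevel orderings. Let the pattern have at most $k$ entries per row, let $\lambda I\le A\le I$ with $\lambda$ known, and let one product with $A$ cost $T_A$ operations. With probability $1-\delta$, we construct a preconditioner with $\kappa(B^{-1}A)\le(1+\varepsilon)K$ in

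$$(T_A+n)\,(2L)^{\mathcal O(\log 2K)}\ \mathrm{poly}\!\left(k,\ \tfrac1\varepsilon,\ \log\tfrac{2n}{\lambda\delta}\right) \tag{1.4}$$

operations, and this also bounds the cost of applying it (Theorem 5.1). If $k$ and $K$ are bounded and the levels shrink geometrically, an application costs $\mathcal O(n)$.

No geometry is involved. The pattern may be an expander, the entries of $U$ are arbitrary, and $A$ may be dense. When $U^tU$ approximates the *inverse* of the given matrix, we compute an explicit sparse inverse, with an overhead polynomial in both $K$ and $L$ (Theorem 5.2).

Our starting point is a device of [12, Section 4]. There, stability is proved by means of a lumped matrix that has a diagonal pivot block and lies below $A$. We make such a matrix the unknown, on every level. This turns the search into a convex problem. Each lumped matrix is compared with an exact Schur complement of $A$, so that errors do not accumulate from level to level. The solver needed for the search comes from releasing the levels gradually, one at a time.

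The results have some limits. The pattern must be supplied. The preconditioner is a polynomially stabilized cycle, and $U$ itself is not recovered. Operations are counted in exact real arithmetic, including square roots and Gaussian samples. We have not optimized the exponents, and we make no claim about practical efficiency.

The paper is organized as follows. Section 2 states our assumption, which is weaker than (1.3). Section 3 solves the fitting problem and Section 4 builds the cycle. The main theorems are proved in Section 5 and applied in Section 6.

## 2 Lumped matrices

The unknowns are grouped into *nodes*; in a scalar problem, a node is a single unknown. The nodes are partitioned into levels $F_1,\dots,F_L$, from fine to coarse. We write $[a,b]=F_a\cup\dots\cup F_b$, and $X[a,b]$ for the corresponding principal submatrix of $X$. Let $S_a$ be the Schur complement of $A$ on $[a,L]$, so that

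$$S_1=A,\qquad S_a^{-1}=A^{-1}[a,L].$$

We use two standard facts throughout. Taking principal submatrices and taking Schur complements both preserve the order $\le$. These two operations also commute: eliminating $[a,c-1]$ in $S_a[a,b]$ gives $S_c[c,b]$.

For each $a$, we are given a family $\mathcal P_a$ of subsets of $[a,L]$, called *patches*, such that:

- a patch is a union of nodes and contains at most $k$ unknowns;
- every node of $[a,L]$ is itself a patch;
- no patch contains two nodes of $F_a$.

A matrix is *lumped on level $a$* if it is a sum $\sum_{\omega\in\mathcal P_a}X_\omega$, where each element matrix $X_\omega$ is nonnegative definite and vanishes outside $\omega\times\omega$. These matrices form a convex cone $\mathcal K_a$. Their principal submatrix on $F_a$ is block diagonal, and a product with one of them costs $\mathcal O(w_a)$, where

$$w_a=\sum_{\omega\in\mathcal P_a}|\omega|^2 .$$

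Our assumption is that there exist matrices $M_a^*\in\mathcal K_a$ with

$$M_a^*\le S_a\le K_a\,M_a^*,\qquad a=1,\dots,L. \tag{2.1}$$

The bounds $1\le K_1\le\dots\le K_L$ are given, but the matrices $M_a^*$ are not. We put $K_a=K_L$ for $a>L$.

**Triangular patterns.** Let row $i$ of $U$ be supported in a set $\Omega_i\ni i$ with at most $k$ elements. Draw an arc from $i$ to every other element of $\Omega_i$. Define the level of $j$ as the largest number of vertices on a path that ends at $j$. The number of levels is then the depth $L$.

Let $\mathcal P_a$ consist of the singletons and the sets $\Omega_i$ with $i\in[a,L]$. The Schur complement of $U^tU$ on $[a,L]$ is $U[a,L]^t\,U[a,L]$, a sum of rank one matrices supported on these patches. Hence (1.3) implies (2.1), with

$$K_a=K,\qquad w_a\le 2k^2\,\big|[a,L]\big| . \tag{2.2}$$

**Two-level factorizations.** The matrix (1.2) equals $R^tPR+(0\oplus S)$, where $R=(I\ \ P^{-1}A_{12})$. Suppose that $P^{-1}$ is sparse, that $P$ is spectrally equivalent to a diagonal matrix $\Delta$, and that $S$ is assembled from nonnegative definite element matrices. Then $B$ is equivalent to $R^t\Delta R+(0\oplus S)$, which is lumped for the patches given by the rows of $R$ and the elements of $S$. The same is true with any other sparse interpolation in place of $-P^{-1}A_{12}$, for instance that of a hierarchical basis. Thus (2.1) holds whenever each $S_a$ has *some* stable two-level factorization of this kind on the given patches.

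## 3 Fitting a lumped matrix

In this section we find a nearly optimal element of a cone, assuming that a solver and a cruder approximation are already available.

The outer iteration is the matrix multiplicative weights method [2], placed around a packing solver as in [8]. The packing solver uses multiplicative increments in the manner of [1, 13, 17]. Our unknowns are matrices instead of scalar weights, so we measure its progress by determinants. Fitting local data to test vectors is the principle of [5].

**Theorem 3.1** *Let $S$ be an SPD matrix of order $m$, and let $0<\varepsilon\le1$ and $0<\delta\le\frac12$. Let $\mathcal P$ be a family of index sets of size at most $k$, let $w=\sum_{\omega\in\mathcal P}|\omega|^2$, and let $\mathcal K$ be the cone of sums of nonnegative definite matrices supported on these sets. Assume that $M^*\le S\le KM^*$ for some $M^*\in\mathcal K$.*

*Assume that products with a possibly rectangular matrix $H$, with $H^t$ and with a symmetric matrix $M_0$ cost at most $T$ operations, where*

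$$e^{-\varepsilon}S^{-1}\le HH^t\le S^{-1},\qquad M_0\le S\le Q\,M_0 . \tag{3.1}$$

*Then, with probability at least $1-\delta$, one computes the element matrices of some $M\in\mathcal K$ with*

$$M\le S\le e^{12\varepsilon}K\,M \tag{3.2}$$

*in $(T+w)\,\mathrm{poly}(k,K,Q,1/\varepsilon,\log(w/\delta))$ operations.*

**Proof** Put

$$\Gamma=HH^t,\qquad \Psi(X)=\Gamma^{1/2}X\,\Gamma^{1/2},\qquad \bar K=e^\varepsilon K,\qquad \ell=1+\log m .$$

The square root appears only in the analysis. By (3.1),

$$\bar K^{-1}I\le\Psi(M^*)\le I,\qquad e^{-\varepsilon}Q^{-1}I\le\Psi(M_0)\le I .$$

It suffices to find $M\in\mathcal K$ with

$$e^{-10\varepsilon}\bar K^{-1}I\le\Psi(M)\le I, \tag{3.3}$$

because $e^{-\varepsilon}M$ then satisfies (3.2). Let $p\le w$ be the number of patches. The patches cover all indices, so $m\le w$.

*Step 1: test vectors.* Let $Y$ be positive definite with trace one. A *sketch* of $Y$ is a family $\widehat Y=(\widehat Y_\omega)$ such that

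$$e^{-\varepsilon}\,\Psi(Y)|_\omega\le\widehat Y_\omega\le e^{\varepsilon}\,\Psi(Y)|_\omega\qquad\forall\,\omega\in\mathcal P,$$

where $|_\omega$ denotes the principal submatrix on $\omega$. For $X=\sum X_\omega\in\mathcal K$, write $\langle\widehat Y,X\rangle=\sum_\omega\operatorname{tr}(\widehat Y_\omega X_\omega)$. Then

$$e^{-\varepsilon}\operatorname{tr}(Y\Psi(X))\le\langle\widehat Y,X\rangle\le e^{\varepsilon}\operatorname{tr}(Y\Psi(X)). \tag{3.4}$$

We need sketches of

$$Y(X)=e^{\Psi(X)}\big/\operatorname{tr}e^{\Psi(X)},$$

where $X$ or $-X$ belongs to $\mathcal K$ and a bound $\|\Psi(X)\|\le r$ is known. Put $\varepsilon'=\varepsilon/5$. A Taylor polynomial $\varphi$ of $e^{t/2}$, of degree $\mathcal O(r+\log(2/\varepsilon))$, satisfies $|\log\varphi(t)^2-t|\le\varepsilon'$ on $[-r,r]$. For a suitable $d=\mathcal O(Q\log(2/\varepsilon))$, the matrix

$$G=M_0\sum_{j<d}(I-\Gamma M_0)^j=\Gamma^{-1/2}\Big(I-\big(I-\Psi(M_0)\big)^d\Big)\Gamma^{-1/2}$$

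satisfies $e^{-\varepsilon'}\Gamma^{-1}\le G\le\Gamma^{-1}$. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_\nu$, and set

$$\mathbf v_j=\varphi(\Gamma X)H\mathbf g_j,\qquad \widehat Y_\omega=\frac{\sum_j(\mathbf v_j\mathbf v_j^t)|_\omega}{\sum_j\mathbf v_j^tG\,\mathbf v_j}.$$

One has $\mathbf v_j=\Gamma^{1/2}\varphi(\Psi(X))\,\mathbf z_j$, where $\mathbf z_j=\Gamma^{-1/2}H\mathbf g_j$ is a standard Gaussian vector in $\mathbb R^m$.

Take $\nu=\mathcal O(\varepsilon^{-2}(k+\log(2p/\delta')))$. Then, with probability at least $1-\delta'$, the denominator and all numerators lie within factors $e^{\pm\varepsilon'}$ of their expectations. For the numerators, this is the concentration of a Gaussian sample covariance matrix in dimension at most $k$; for the denominator, it is Bernstein's inequality [16, Theorems 4.6.1 and 2.8.2].

Sampling and $\varphi$ each contribute two factors $e^{\pm\varepsilon'}$ to the quotient, and $G$ contributes one. Hence $\widehat Y$ is a sketch of $Y(X)$. From now on we assume that all sketches are correct.

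*Step 2: the inner iteration.* Given a sketch $\widehat Z$ of some $Z$, we compute $N\in\mathcal K$ with

$$\Psi(N)\le I,\qquad\operatorname{tr}(Z\Psi(N))\ge e^{-8\varepsilon}/\bar K . \tag{3.5}$$

Let

$$\theta=e^{3\varepsilon}\bar K,\qquad r=\ell+\ell/\varepsilon,\qquad r'=e^{2\varepsilon}\ell/\varepsilon,\qquad\eta=\varepsilon/r ,$$

and note that $r+\varepsilon\le r'$. Take a sketch $\widehat Y$ of $Y(0)=I/m$, and start from $X_\omega=(e^\varepsilon mp\,\widehat Y_\omega)^{-1}$. Then

$$e^{-2\varepsilon}p^{-1}(\Gamma|_\omega)^{-1}\le X_\omega\le p^{-1}(\Gamma|_\omega)^{-1}. \tag{3.6}$$

The image under $\Psi$ of $(\Gamma|_\omega)^{-1}$, extended by zero, is an orthogonal projector. Hence $\Psi(X)\le I$ initially. Set $\gamma=0$, and repeat the following pass as long as $\gamma<\ell/\varepsilon$.

1. Compute a sketch $\widehat Y$ of $Y(X)$.
2. If $\widehat Y_\omega-\theta\widehat Z_\omega$ is positive definite, put $D_\omega=0$. Otherwise call $\omega$ *active*, find by symmetric elimination a vector $\mathbf x\ne0$ with $\mathbf x^t\widehat Y_\omega\mathbf x\le\theta\,\mathbf x^t\widehat Z_\omega\mathbf x$, and put
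$$D_\omega=\eta\,\frac{\mathbf x\mathbf x^t}{\mathbf x^tX_\omega^{-1}\mathbf x}.$$
3. Add $D_\omega$ to $X_\omega$ for every $\omega$, and add $e^{2\varepsilon}\theta\,\langle\widehat Z,D\rangle$ to $\gamma$.

We claim that

$$\log\operatorname{tr}e^{\Psi(X)}\le\ell+\gamma \tag{3.7}$$

throughout. This holds initially. If it holds at the start of a pass, then $\Psi(X)\le rI$. Since $D_\omega\le\eta X_\omega$, we get $0\le\Psi(D)\le\varepsilon I$, and therefore $e^{\Psi(D)}\le I+e^\varepsilon\Psi(D)$. By the Golden–Thompson inequality $\operatorname{tr}e^{V+W}\le\operatorname{tr}(e^Ve^W)$ and by (3.4), the left side of (3.7) increases by at most

$$e^\varepsilon\operatorname{tr}\big(Y(X)\Psi(D)\big)\le e^{2\varepsilon}\langle\widehat Y,D\rangle\le e^{2\varepsilon}\theta\,\langle\widehat Z,D\rangle .$$

This proves (3.7). It also shows that $\Psi(X)\le(r+\varepsilon)I\le r'I$ after every pass. On exit,

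$$\operatorname{tr}(Z\Psi(X))\ge e^{-\varepsilon}\langle\widehat Z,X\rangle\ge\frac{e^{-3\varepsilon}\gamma}{\theta}\ge\frac{e^{-3\varepsilon}\ell}{\varepsilon\,\theta},$$

so that $N=X/r'$ satisfies (3.5).

It remains to count the passes. Give the patch $\omega$ the weight $c_\omega=\operatorname{tr}(\widehat Z_\omega M^*_\omega)$, where the $M^*_\omega$ are element matrices of $M^*$. By (3.4), the total weight is at least $e^{-\varepsilon}/\bar K$. In any pass, the inactive patches have weight at most

$$\theta^{-1}\langle\widehat Y,M^*\rangle\le e^{\varepsilon}/\theta=e^{-2\varepsilon}/\bar K .$$

The active patches thus carry a fraction at least $1-e^{-\varepsilon}\ge\varepsilon/2$ of the total weight. The weights do not change from pass to pass. Hence, after $s$ passes, some patch has been active at least $\varepsilon s/2$ times.

Each time a patch is active, $\det X_\omega$ is multiplied by $1+\eta$. On the other hand, $\Psi(X)\le r'I$ implies $X_\omega\le r'(\Gamma|_\omega)^{-1}$. Comparing with (3.6), we obtain

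$$(1+\eta)^{\varepsilon s/2}\le\big(e^{2\varepsilon}p\,r'\big)^k . \tag{3.8}$$

Thus $s=\mathcal O(k\,\ell\,\varepsilon^{-3}\log(2p\ell/\varepsilon))$.

*Step 3: the outer iteration.* Let $J=\lceil2e^{9\varepsilon}\bar K\ell/\varepsilon^2\rceil$. For $j=1,\dots,J$, let $N_j$ be the result of Step 2 for a sketch of

$$Z_j=Y\big(-\varepsilon(N_1+\dots+N_{j-1})\big).$$

The exponent has norm at most $\varepsilon J$, so Step 1 applies. Put $\tau_j=\operatorname{tr}\exp(-\varepsilon\Psi(N_1+\dots+N_j))$, so that $\tau_0=m$. Since $e^{-\varepsilon t}\le1-\varepsilon e^{-\varepsilon}t$ on $[0,1]$, the Golden–Thompson inequality and (3.5) give

$$\tau_j\le\tau_{j-1}\big(1-\varepsilon e^{-9\varepsilon}/\bar K\big).$$

Hence $M=(N_1+\dots+N_J)/J$ satisfies $\Psi(M)\le I$ and

$$\lambda_{\min}(\Psi(M))\ge\frac{e^{-9\varepsilon}}{\bar K}-\frac{\ell}{\varepsilon J}\ge\Big(1-\frac\varepsilon2\Big)\frac{e^{-9\varepsilon}}{\bar K}\ge\frac{e^{-10\varepsilon}}{\bar K}.$$

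This is (3.3).

The number of sketches, the number of test vectors and all the degrees are polynomial in the stated parameters. The local work in one pass is $\mathcal O((\nu+k)w)$. We take $\delta'$ equal to $\delta$ divided by the bound on the number of sketches, and we abort any run that violates (3.8). ∎

## 4 The multilevel cycle

We now turn lumped matrices into a solver. Call a square matrix $H$ a *$q$-factor* of an SPD matrix $M$ if

$$q^{-1}I\le H^tMH\le I,$$

or equivalently $q^{-1}M^{-1}\le HH^t\le M^{-1}$. Factors are stored as procedures for multiplying by $H$ and $H^t$.

### 4.1 Polynomial acceleration

Write $t^{-1/2}=\sum_{j\ge0}\beta_j(1-t)^j$ for $0<t\le1$, and let $\pi_d(t)$ be the sum of the first $d$ terms. The coefficients $\beta_j=\binom{2j}{j}4^{-j}$ are positive and decreasing. Hence

$$0\le t^{-1/2}-\pi_d(t)\le(1-t)^d\,t^{-1/2}.$$

For $0<\varepsilon\le1$ and $d=\lceil q\log(4/\varepsilon)\rceil$, it follows that

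$$e^{-\varepsilon}\le t\,\pi_d(t)^2\le1\qquad\forall\,t\in[q^{-1},1]. \tag{4.1}$$

Thus, if $H$ is a $q$-factor of $M$, then $H\pi_d(H^tMH)$ is an $e^\varepsilon$-factor. Applying it takes $\mathcal O(d)$ products with $H$, $H^t$ and $M$. This is the polynomial stabilization of [3], in factored form.

### 4.2 Two levels

Let $M$ be SPD and partitioned into $2\times2$ blocks. Let $S$ be its Schur complement and put $W_*=-M_{11}^{-1}M_{12}$. Then

$$\|(\mathbf x,\mathbf y)\|_M^2=\|\mathbf x-W_*\mathbf y\|_{M_{11}}^2+\|\mathbf y\|_S^2 . \tag{4.2}$$

We say that an interpolation $W$ has *defect* at most $g$ if

$$\|(W-W_*)\mathbf y\|^2_{M_{11}}\le g\,\|\mathbf y\|_S^2\qquad\forall\,\mathbf y .$$

By (4.2), this is the same as $\|(W\mathbf y,\mathbf y)\|_M^2\le(1+g)\|\mathbf y\|_S^2$. For $W=-P^{-1}M_{12}$, the defect is the quantity whose growth causes the instability found in [12, Section 2].

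We also need an elementary estimate. In any norm, $\|\mathbf e\|\le\beta$ implies

$$\tfrac13\big(\|\mathbf x\|^2+\beta^2\big)\le\|\mathbf x+\mathbf e\|^2+\beta^2\le3\big(\|\mathbf x\|^2+\beta^2\big). \tag{4.3}$$

**Lemma 4.1**

*(i) If $H_1$ is a $2$-factor of $M_{11}$ and $W$ has defect at most $g$, then $W-H_1H_1^t(M_{11}W+M_{12})$ has defect at most $g/4$.*

*(ii) If $H_1$ and $H_2$ are $q$-factors of $M_{11}$ and $S$, and $W$ has defect at most $1$, then*

$$H=\frac1{\sqrt3}\begin{pmatrix}H_1&WH_2\\ &H_2\end{pmatrix}$$

*is a $9q$-factor of $M$.*

**Proof** In (i), the error $W-W_*$ is multiplied by $I-H_1H_1^tM_{11}$, whose $M_{11}$-norm is at most $\frac12$. In (ii), identity (4.2) gives

$$3\,\|H(\mathbf x,\mathbf y)\|_M^2=\|H_1\mathbf x+(W-W_*)H_2\mathbf y\|^2_{M_{11}}+\|H_2\mathbf y\|_S^2 ,$$

and we apply (4.3) with $\beta=\|H_2\mathbf y\|_S$. ∎

The correction in (i) is the one that [3] applies to the hierarchical basis interpolation.

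### 4.3 Recursion over intervals of levels

A recursion that removes one level at a time would lose a factor $K$ on each level. We therefore split intervals of levels instead. We also build the interpolations recursively, so that their defect never depends on the conditioning of $A$.

**Theorem 4.2** *Let $M_a\in\mathcal K_a$ be given with*

$$M_a\le S_a\le Q_aM_a,\qquad a=1,\dots,L,$$

*where $2\le Q_1\le\dots\le Q_L$, and put $Q_a=Q_L$ for $a>L$. Then, after $\mathcal O(k\sum_aw_a)$ operations, one has a $2$-factor $H$ of $M_1$ for which products with $H$ and $H^t$ cost*

$$\mathcal O\Big(\sum_{a=1}^Lw_a\,(2a)^{C\log Q_{2a}}\Big)$$

*operations. Here $C$ is an absolute constant.*

**Proof** Starting from $[1,L]$, split every interval $[a,b]$ with $a<b$ into $[a,c-1]$ and $[c,b]$, where

$$c=2a\quad\text{if }b\ge2a,\qquad c=\lceil(a+b)/2\rceil\quad\text{otherwise}.$$

To each interval $[a,b]$ of the resulting tree we attach two operators:

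- a $2$-factor $H_{ab}$ of $M_a[a,b]$;
- if $b<L$, an interpolation $W_{ab}$ from $[b+1,L]$ to $[a,b]$ that has defect at most $1$ for $M_a$.

If $a=b$, then $M_a[a,a]$ is block diagonal with blocks of order at most $k$. We take its inverse Cholesky factor and the exact interpolation. Both are applied in $\mathcal O(w_a)$ operations.

Now let $a<b$, and put $Q=Q_c$.

*The factor.* Partition $M_a[a,b]$ according to the two children. Its first block is $M_a[a,c-1]$, of which $H_{a,c-1}$ is a $2$-factor. Its Schur complement $S$ satisfies $S\le S_c[c,b]\le QS$, and $M_c[c,b]$ satisfies the same inequalities. Hence

$$Q^{-1}M_c[c,b]\le S\le Q\,M_c[c,b],$$

and $Q^{-1/2}H_{cb}$ is a $2Q^2$-factor of $S$.

Restrict $W_{a,c-1}$ to vectors that vanish beyond level $b$. The restriction has defect at most $1$ for $M_a[a,b]$, because Schur complements commute with principal submatrices. Lemma 4.1(ii) now gives an $18Q^2$-factor of $M_a[a,b]$. Subsection 4.1, with degree $\mathcal O(Q^2)$, turns it into a $2$-factor $H_{ab}$.

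*The interpolation.* For $\mathbf v$ on $[b+1,L]$, put

$$\mathbf y=(W_{cb}\mathbf v,\mathbf v),\qquad\mathbf x=(W_{a,c-1}\mathbf y,\mathbf y).$$

Every Schur complement of $M_a$ or $M_c$ lies below the corresponding Schur complement of $A$. Therefore

$$\|\mathbf x\|^2_{M_a}\le2\|\mathbf y\|^2_{S_c}\le2Q\|\mathbf y\|^2_{M_c}\le4Q\|\mathbf v\|^2_{S_{b+1}}\le4Q^2\|\mathbf v\|^2_{S'},$$

where $S'$ is the Schur complement of $M_a$ on $[b+1,L]$. The composed interpolation thus has defect at most $4Q^2$. We obtain $W_{ab}$ from it by $\mathcal O(\log Q)$ applications of Lemma 4.1(i), with $H_1=H_{ab}$.

*The cost.* Let $T_{ab}\ge w_a$ bound the cost of a product with $H_{ab}$, $W_{ab}$ or their transposes. The construction allows us to take

$$T_{aa}=\mathcal O(w_a),\qquad T_{ab}=Q_c^{\,C'}\,(T_{a,c-1}+T_{cb})$$

with an absolute constant $C'$, since $Q_c\ge2$.

Fix a level $l$. On the path from the root to $[l,l]$ there are at most $1+\log_2l$ splits with $b\ge2a$. They leave an interval of at most $l$ levels, whose length is at most the power of two $2^{\lfloor\log_2l\rfloor}$, and this interval is halved at most $\log_2l$ times. In all these splits, $c\le2a\le2l$. Hence $w_l$ enters $T_{1L}$ with a factor

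$$\mathcal O\big(Q_{2l}^{\,2C'\log_2(2l)}\big)=\mathcal O\big((2l)^{2C'\log_2Q_{2l}}\big).$$

Taking $H=H_{1L}$ proves the theorem. ∎

## 5 The set-up

Theorem 3.1 produces lumped matrices from a solver, and Theorem 4.2 produces a solver from lumped matrices. We close the loop by continuation. Halving a shift at each step is also the method of [8]. Here the shift acts on a *single level*, which is what keeps assumption (2.1) intact.

Let $\Pi_a$ be the diagonal projector on $F_a$. Given $0<\lambda\le1$, the shift $\sigma$ runs through the values

$$1,\ \tfrac12,\ \tfrac14,\ \dots,\ 2^{-\lceil\log_2(1/\lambda)\rceil},\ 0 . \tag{5.1}$$

In both theorems below, $0<\varepsilon\le1$ and $0<\delta\le\frac12$, and $\Lambda$ denotes a fixed polynomial in

$$k,\quad L,\quad K_L,\quad1/\varepsilon,\quad\log\big(2n/(\lambda\delta)\big).$$

### 5.1 Block factorizations

With a suitable absolute constant $C$, put

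$$\mathcal W=\sum_{a=1}^Lw_a\,(2a)^{C\log(2K_{2a})}. \tag{5.2}$$

**Theorem 5.1** *Let $\lambda I\le A\le I$, let a product with $A$ cost $T_A$ operations, and assume (2.1). The levels, the patches, $\lambda$ and the bounds $K_a$ are given.*

*Then a randomized algorithm constructs, in $(T_A+\mathcal W)\Lambda$ operations and with probability at least $1-\delta$, an SPD preconditioner $B$ such that*

$$\kappa(B^{-1}A)\le(1+\varepsilon)K_1 .$$

*A product with $B^{-1}$ costs $\mathcal O(\mathcal W\log(2/\varepsilon))$ operations.*

**Proof** Put $\varepsilon_1=\varepsilon/20$, so that $e^{12\varepsilon_1}\le2$ and $e^{13\varepsilon_1}\le1+\varepsilon$. For $b=1,\dots,L$ in turn, and for $\sigma$ running through (5.1), we treat the matrix

$$A^{b,\sigma}=A[1,b]+\sigma\Pi_b .$$

It has $b$ levels, and its patches are the intersections of the given ones with $[1,b]$. Its Schur complement on $[a,b]$ is

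$$S_a^{b,\sigma}=S_a[a,b]+\sigma\Pi_b .$$

The matrix $M_a^*[a,b]+\sigma\Pi_b$ is lumped on level $a$, because every node is a patch. Hence $A^{b,\sigma}$ satisfies (2.1) with the same constants $K_a$.

At stage $(b,\sigma)$ we compute lumped matrices $M_a$ with

$$M_a\le S_a^{b,\sigma}\le e^{12\varepsilon_1}K_aM_a,\qquad a=1,\dots,b. \tag{5.3}$$

We first show that the preceding stage supplies lumped matrices $M_a^0$ with

$$M_a^0\le S_a^{b,\sigma}\le18K_aM_a^0,\qquad a=1,\dots,b. \tag{5.4}$$

Suppose that $\sigma=1$. Since $A\le I$, we have $\|(0,\mathbf y)\|_{A[1,b]}\le\|\mathbf y\|_2$ for $\mathbf y$ on $F_b$. So (4.3) gives

$$\tfrac13\big(A[1,b-1]\oplus I\big)\le A^{b,1}\le3\big(A[1,b-1]\oplus I\big).$$

These inequalities pass to the Schur complements. Thus (5.4) holds with $M_b^0=\frac13I$ and, for $a<b$, with $M_a^0=\frac13(M_a\oplus I)$, where $M_a$ comes from stage $(b-1,0)$. For $b=1$, no earlier stage is needed.

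Suppose that $\sigma<1$, and let $\sigma'$ be the preceding shift. Either $\sigma=\sigma'/2$, or $\sigma=0$ and $\sigma'\le\lambda$. In both cases

$$\tfrac12A^{b,\sigma'}\le A^{b,\sigma}\le A^{b,\sigma'},$$

and (5.4) holds with $M_a^0=\frac12M_a$.

Now apply Theorem 4.2 to (5.4). It gives a $2$-factor of $M_1^0$. Divided by $\sqrt{18K_1}$, this is a $36K_1$-factor of $A^{b,\sigma}$. Subsection 4.1 turns it into an $e^{\varepsilon_1}$-factor $H$ of $A^{b,\sigma}$, which is applied in $\mathcal O((T_A+\mathcal W)K_1\log(2/\varepsilon))$ operations.

Let $H_a$ consist of the rows of $H$ in $[a,b]$. Since $(S_a^{b,\sigma})^{-1}$ is a principal submatrix of $(A^{b,\sigma})^{-1}$, we have

$$e^{-\varepsilon_1}\big(S_a^{b,\sigma}\big)^{-1}\le H_aH_a^t\le\big(S_a^{b,\sigma}\big)^{-1}.$$

Theorem 3.1, applied with $H_a$ and $M_a^0$, yields (5.3) for each $a\le b$. The matrix $H$ is then discarded, so that costs do not compound from one stage to the next.

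There are at most $L^2(3+\log_2(1/\lambda))$ fits in all, and we divide the failure probability $\delta$ among them. Since $\log w_a=\mathcal O(k\log2n)$, the total cost is $(T_A+\mathcal W)\Lambda$.

The last stage gives $M_1\le A\le e^{12\varepsilon_1}K_1M_1$. Theorem 4.2, with $Q_a=2K_a$, and subsection 4.1 give an $e^{\varepsilon_1}$-factor $H$ of $M_1$ that is applied in $\mathcal O(\mathcal W\log(2/\varepsilon))$ operations. With $B^{-1}=HH^t$, the spectrum of $B^{-1}A$ lies in $[e^{-\varepsilon_1},e^{12\varepsilon_1}K_1]$. ∎

Under (1.3), the bounds (2.2) give

$$\mathcal W\le2k^2n\,L\,(2L)^{C\log2K},$$

which proves (1.4). The conjugate gradient method then reduces the energy norm of the error by a factor $\tau$ in $\mathcal O(\sqrt K\log(2/\tau))$ iterations.

The series (5.2) also shows when the preconditioner has optimal order:

$$\mathcal W=\mathcal O(n)\quad\text{if } w_a=\mathcal O(\rho^an)\text{ with }\rho<1,\text{ and }K_a\text{ grows at most polynomially in }a. \tag{5.5}$$

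Indeed, the factor $(2a)^{C\log(2K_{2a})}$ is then $\exp(\mathcal O(\log^22a))$.

A common bound $K$ need not be known in advance. In Theorem 3.1, the matrix $M^*$ serves only to prove (3.8), so a run that is not aborted delivers (3.2) in any case. One may therefore try $K=1,2,4,\dots$ until the set-up completes, at the price of a factor $2$ in the bound.

### 5.2 Explicit inverses

Suppose now that the accessible matrix is $\Theta$, and that it is $A=\Theta^{-1}$ that satisfies (2.1). We add one condition on the patches:

$$\text{each node of }F_a\text{ lies in a patch of }\mathcal P_a\text{ that contains all other patches through this node.} \tag{5.6}$$

This holds for the patches of a triangular pattern.

**Theorem 5.2** *Let $\lambda I\le\Theta\le I$, and let a product with $\Theta$ cost $T_\Theta$ operations. Assume that $A=\Theta^{-1}$ satisfies (2.1) and that (5.6) holds. The levels, the patches, $\lambda$ and the bounds $K_a$ are given.*

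*Then a randomized algorithm computes, in $(T_\Theta+\max_aw_a)\Lambda$ operations and with probability at least $1-\delta$, an explicit matrix $M\in\mathcal K_1$ such that*

$$\kappa(M\Theta)\le(1+\varepsilon)K_1 .$$

**Proof** Again put $\varepsilon_1=\varepsilon/20$. This time we go from coarse to fine. For $a=L,\dots,1$ in turn, and for $\sigma$ running through (5.1), put

$$\Theta_\sigma=\Theta[a,L]+\sigma\Pi_a,\qquad M^*_\sigma=\big((M_a^*)^{-1}+\sigma\Pi_a\big)^{-1}.$$

Since $\Theta[a,L]=S_a^{-1}$, assumption (2.1) gives

$$M^*_\sigma\le\Theta_\sigma^{-1}\le K_aM^*_\sigma .$$

We check that $M_\sigma^*\in\mathcal K_a$. For $\sigma>0$, the Woodbury formula gives

$$\mathbf u^tM^*_\sigma\mathbf u=\min_{\mathbf z}\Big\{(\mathbf u-\mathbf z)^tM_a^*(\mathbf u-\mathbf z)+\sigma^{-1}\|\mathbf z\|_2^2\Big\},$$

where $\mathbf z$ is supported in $F_a$. No patch contains two nodes of $F_a$, so the minimization splits over these nodes. By (5.6), each node contributes a nonnegative quadratic form supported on a single patch. The element matrices that do not meet $F_a$ are unchanged. Hence $M^*_\sigma\in\mathcal K_a$.

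At stage $(a,\sigma)$ we compute $M\in\mathcal K_a$ with

$$M\le\Theta_\sigma^{-1}\le e^{12\varepsilon_1}K_aM .$$

The preceding stage supplies a matrix $M_0$ with $M_0\le\Theta_\sigma^{-1}\le18K_LM_0$, as follows.

- For $\sigma=1$, (4.3) shows that $\Theta_1$ lies between $\frac13$ and $3$ times $I\oplus\Theta[a+1,L]$. We take $M_0=\frac13(I\oplus M)$, with $M$ from stage $(a+1,0)$. If $a=L$, we take $M_0=\frac13I$.
- For $\sigma<1$, with preceding shift $\sigma'$, one has $\frac12\Theta_{\sigma'}\le\Theta_\sigma\le\Theta_{\sigma'}$. We take for $M_0$ the matrix $M$ of the preceding stage.

Factoring the element matrices, we write $M_0=G^tG$ with a rectangular $G$ that has $\mathcal O(\max_aw_a)$ nonzero entries. Let $\pi_d$ satisfy (4.1) for $q=18K_L$ and $\varepsilon_1$, and put

$$H=\pi_d(\Theta_\sigma M_0)\,\Theta_\sigma\,G^t .$$

The spectrum of $N=\Theta_\sigma^{1/2}M_0\Theta_\sigma^{1/2}$ lies in $[q^{-1},1]$, and

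$$HH^t=\Theta_\sigma^{1/2}\,N\pi_d(N)^2\,\Theta_\sigma^{1/2}.$$

Hence $e^{-\varepsilon_1}\Theta_\sigma\le HH^t\le\Theta_\sigma$, and Theorem 3.1 with $S=\Theta_\sigma^{-1}$ completes the stage.

There are at most $L(3+\log_2(1/\lambda))$ stages, among which we divide $\delta$. The last one gives the required matrix. ∎

In particular, suppose that some factorized approximate inverse on a given pattern satisfies $\kappa(U\Theta U^t)\le K$, where the pattern has $k$ entries per row and depth $L$. Then we obtain a matrix $M$, with the pattern of $U^tU$, such that $\kappa(M\Theta)\le(1+\varepsilon)K$. The cost is $T_\Theta+n$ times a polynomial in $k$, $K$, $L$, $1/\varepsilon$ and $\log(2n/(\lambda\delta))$.

## 6 Applications

Theorem 5.1 applies directly to every matrix $A=U^tNU$, where $U$ is a nonsingular triangular matrix on the given pattern and $N$ is SPD with $\kappa(N)\le K$. Neither $U$ nor $N$ has to be known.

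We give two further cases, in which the patches can be constructed. In both, each node carries $q$ unknowns, and

$$D^t(A_0\otimes I_q)D\le A\le K\,D^t(A_0\otimes I_q)D . \tag{6.1}$$

Here $A_0$ is a known scalar matrix, and $D$ is an *unknown* nonsingular block diagonal matrix with $q\times q$ blocks. The smooth vectors of $A$ depend on $D$, so no row-sum vector is available.

Tensoring with $I_q$ and congruence with $D$ preserve supports on nodes and commute with the elimination of nodes. It therefore suffices to verify (2.1) for $A_0$; the constants for $A$ are then larger by the factor $K$.

### 6.1 Arbitrary graphs

**Corollary 6.1** *Let $A_0$ be any positive definite, symmetric, diagonally dominant M-matrix, with $m_0$ nonzero entries. There are levels and patches, depending only on $A_0$ and $q$, such that every $A$ satisfying (6.1) satisfies (2.1) with*

$$k=2q,\qquad K_a=640K,\qquad L=\mathcal O(\log2n),\qquad w_a=\mathcal O\big(qn\,(39/40)^a\big).$$

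*If $w_a$ is allowed to be larger by a factor $\mathcal O(\log2n)$, they can be computed with high probability in $m_0\log^{\mathcal O(1)}(2n)$ operations.*

**Proof** The Schur complements of $A_0$ are again diagonally dominant M-matrices. Suppose that $F_1,\dots,F_{a-1}$ have been chosen. Let $n_a$ be the number of remaining nodes, and let $S_a^0$ be the Schur complement of $A_0$ on them. We use two known results.

- By [4], in the form of [11, Theorem 3.5], there is a diagonally dominant M-matrix $B_a$ with $\mathcal O(n_a)$ entries such that $\frac12S_a^0\le B_a\le2S_a^0$.
- By [11, Lemma 5.2], there is a set $F_a$ of at least $n_a/40$ nodes such that, in the block $B_{11}$ of $B_a$ on $F_a$, each diagonal entry is at least five times the absolute off-diagonal row-sum. This set is found in expected linear time.

As in [12, Section 4], let $\Delta$ be the diagonal matrix with the same row-sums as $B_{11}$, and let $\widetilde B$ be $B_a$ with $B_{11}$ replaced by $\Delta$. The difference $B_{11}-\Delta$ is a graph Laplacian whose diagonal is at most $\Delta/4$. Hence

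$$0\le\widetilde B\le B_a,\qquad B_{11}\le2\Delta .$$

Let $S$ be the Schur complement of $B_a$ after elimination of $F_a$. Write $\mathbf u=\mathbf z+\mathbf h$, where $\mathbf z$ is supported in $F_a$ and $\mathbf h$ is the minimal energy extension of the coarse part $\mathbf u_2$. Then $\|\mathbf h\|_{B_a}=\|\mathbf u_2\|_S$, and

$$\|\mathbf u\|_{B_a}^2=\|\mathbf z\|^2_{B_a}+\|\mathbf u_2\|_S^2\le2\|\mathbf u-\mathbf h\|^2_{\widetilde B}+\|\mathbf u_2\|_S^2\le4\|\mathbf u\|^2_{\widetilde B}+5\|\mathbf u_2\|_S^2 .$$

Thus $\frac15B_a\le\widetilde B+(0\oplus S)\le2B_a$. Since $\frac14S\le B_{a+1}\le4S$, the matrix $N_a=\widetilde B+(0\oplus B_{a+1})$ satisfies

$$\tfrac1{16}N_a\le S_a^0\le40\,N_a .$$

Now $N_a$ is diagonally dominant, has nonpositive off-diagonal entries, and has no edge inside $F_a$. It is therefore lumped, with its nodes and edges as patches. This proves the first statement.

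For the second, we use the algorithm of [7]. Given a connected graph Laplacian with $m$ entries and a vertex subset $V'$, it returns with high probability a Laplacian with $\mathcal O(|V'|\log n)$ entries that is within a factor $2$ of the Schur complement on $V'$. It takes $m\log^{\mathcal O(1)}n$ operations. We obtain each $B_a$ by applying it to $A_0$, completed by a ground vertex that is never eliminated. ∎

For fixed $q$ and $K$, and $1/\lambda$ polynomial in $n$, every system satisfying (6.1) is thus solved in time nearly linear in $T_A+m_0$, whatever the graph and the weights of $A_0$. With the sparser patches, (5.5) gives a preconditioner that is applied in $\mathcal O(n)$ operations.

### 6.2 Linear finite elements

Consider linear elasticity with Dirichlet conditions and a measurable, uniformly bounded and uniformly elliptic tensor. Discretize it with linear elements on a shape regular simplicial mesh in dimension $d$. By Korn's inequality, (6.1) holds with $q=d$, with $K$ independent of the mesh size, and with $A_0$ the matrix of the form

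$$\sum_{\text{edges }e=\{i,j\}}h_e^{d-2}(u_i-u_j)^2,$$

where $h_e$ is the length of $e$ and boundary values are zero. The matrix $D$ allows the displacement at each node to be expressed in an arbitrary unknown basis. Corollary 6.1 applies, in any dimension and for graded meshes.

In two dimensions, the usual nested grids suffice. Let the mesh come from a fixed triangulation by $L-1$ uniform refinements, and let $[a,L]$ be the set of interior vertices of the $a$-th finest mesh. Let $A^{(a)}$ be the Laplace stiffness matrix on that mesh, and take $A_0=A^{(1)}$. Extension by linear interpolation and the estimate for nodal interpolation in [18] give

$$S_a^0\le A^{(a)}\le\mathcal O(a)\,S_a^0 .$$

The matrix $A^{(a)}$ is equivalent to the sum of squared differences along the edges of its mesh. For $a<L$, an edge that joins two midpoints can be dropped from this sum, because its ends are also joined through a vertex of the next coarser mesh. On level $L$, the matrix has bounded order and is equivalent to its diagonal.

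Hence (2.1) holds with the nodes and the remaining edges as patches, with $K_a=\mathcal O(aK)$ and $w_a=\mathcal O(4^{-a}n)$. For fixed $K$, Theorem 5.1 and (5.5) give a preconditioner with bounded condition number that is applied in $\mathcal O(n)$ operations. Its set-up takes $n\,\mathrm{polylog}(n/\lambda)$ operations and uses neither $D$ nor any rigid body mode.

In three dimensions, the same argument gives only $K_a=\mathcal O(2^aK)$, which is too large for (5.2). There the patches of Corollary 6.1 should be used instead.

## References

[1] Z. Allen-Zhu, Y. T. Lee, and L. Orecchia, *Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver*, in Proc. 27th ACM-SIAM Symposium on Discrete Algorithms, 2016, pp. 1824–1831.

[2] S. Arora and S. Kale, *A combinatorial, primal-dual approach to semidefinite programs*, J. ACM, 63 (2016), article 12.

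[3] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods, I*, Numer. Math., 56 (1989), pp. 157–177; *II*, SIAM J. Numer. Anal., 27 (1990), pp. 1569–1590.

[4] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[5] A. Brandt, J. Brannick, K. Kahl, and I. Livshits, *Bootstrap AMG*, SIAM J. Sci. Comput., 33 (2011), pp. 612–632.

[6] M. Brezina, R. Falgout, S. MacLachlan, T. Manteuffel, S. McCormick, and J. Ruge, *Adaptive smoothed aggregation (αSA)*, SIAM J. Sci. Comput., 25 (2004), pp. 1896–1920.

[7] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva, *Sampling random spanning trees faster than matrix multiplication*, in Proc. 49th ACM Symposium on Theory of Computing, 2017, pp. 730–742.

[8] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265, 2023.

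[9] L. Yu. Kolotilina and A. Yu. Yeremin, *Factorized sparse approximate inverse preconditionings I. Theory*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 45–58.

[10] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman, *Sparsified Cholesky and multigrid solvers for connection Laplacians*, arXiv:1512.01892, 2015.

[11] Y. T. Lee, R. Peng, and D. A. Spielman, *Sparsified Cholesky solvers for SDD linear systems*, arXiv:1506.08204, 2015.

[12] Y. Notay, *Using approximate inverses in algebraic multilevel methods*, Report GANMN 97-01, Université Libre de Bruxelles, 1997.

[13] R. Peng, K. Tangwongsan, and P. Zhang, *Faster and simpler width-independent parallel algorithms for positive semidefinite programming*, arXiv:1201.5135.

[14] F. Schäfer, M. Katzfuss, and H. Owhadi, *Sparse Cholesky factorization by Kullback–Leibler minimization*, arXiv:2004.14455, 2020.

[15] F. Schäfer and H. Owhadi, *Sparse recovery of elliptic solvers from matrix-vector products*, arXiv:2110.05351, 2021.

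[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.

[17] N. E. Young, *Sequential and parallel algorithms for mixed packing and covering*, in Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, pp. 538–546.

[18] H. Yserentant, *On the multi-level splitting of finite element spaces*, Numer. Math., 49 (1986), pp. 379–412.
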